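# Instance-Optimal Shape-Constrained Bounds for Extreme Event Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-constrained distributionally robust optimization (DRO) has been proposed as a way around the bias-variance tradeoff of extreme value theory. Its confidence bounds are conservative, however, and under shape conditions on the density no valid quantile bound stays finite far beyond the data. We show how to remove both defects by placing the shape condition on the local tail index and imposing it to all orders. The resulting class contains the generalized Pareto, Burr, Fréchet, Weibull and log-normal distributions. Semidefinite programming gives bounds on the tail index and on all tail quantiles that are simultaneously valid at every sample size. We prove that, distribution by distribution and level by level, they are as tight as the best valid bounds tailored to the truth, up to a polylogarithmic loss in sample size. We then determine what any valid bound must pay. For a heavy tail, a root-$n$ upper bound on the index exists if and only if its higher-order exponents satisfy the Müntz–Szász condition $\sum_j1/\rho_j<\infty$. For regular discrete spectra we find the exact order of the unavoidable conservativeness, for the index and for both sides of extreme quantiles.

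## 1 Introduction

Flood defenses, capital reserves and safety margins are set at levels that have seldom or never been observed. Extreme value theory (EVT) reaches such levels by fitting a Pareto-type model to the largest observations. Using many of them gives a biased fit, and using few gives a noisy one. A confidence bound must account for the bias, whose size depends on higher-order features of the tail that the analyst does not know.

Bai, Lam and Zhang (2023), building on Lam and Mottet (2017), proposed to replace the parametric model by a qualitative belief. They assume that the density is monotone or convex above a threshold, and report the worst case over all such distributions that agree with the data. This distributionally robust optimization (DRO) approach exchanges bias for conservativeness. The exchange is costly: their probability bounds do not approach the truth in relative terms, and their quantile bound is infinite beyond a certain level. It leaves a basic question open. Can a shape belief alone give valid and tight bounds far outside the data, and how much conservativeness is unavoidable?

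We answer this question for shape conditions on the *local tail index*, which is the slope of the log-quantile against the log-return period. We require this slope to be completely monotone. This involves no numerical bound on the bias and no knowledge of its rate of decay. The condition holds for many standard distributions in all three domains of attraction. It also holds exactly for the excesses over a high fixed threshold of every tail that is a power times a function analytic at infinity.

Our first main result is that the resulting DRO bounds have almost no avoidable conservativeness. Consider a competitor who must be valid over the same class, but who may design a procedure for the true distribution and for one target. With $n$ observations, DRO does at least as well as any such competitor with $n/(\log n)^2$ observations for the tail index, and with $n/(\log n)^8$ observations for a quantile. This holds for all extreme quantiles at once.

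Our second main result computes the unavoidable part. The local tail index is a mixture of exponentials, and their rates $\rho_j$ are the absolute values of the second- and higher-order exponents of EVT. Root-$n$ bounds exist exactly when $\sum_j1/\rho_j<\infty$. For regular discrete spectra, the sample is worth
$$n\prod_{\rho_j\le\log n}(1+1/\rho_j)^{-4}$$
exactly Pareto observations. DRO attains this up to an iterated logarithm without estimating any exponent. By contrast, every finite order of monotonicity returns the classical bias-variance rate.

The optimization problems are semidefinite programs of polynomial size. Our study is theoretical. The accuracy results are asymptotic, their constants depend on the distribution, and we report no experiments. Complete monotonicity is also a strong assumption, and like any basis for extrapolation it cannot be verified from a sample.

Section 2 sets up the framework and reviews earlier work. Section 3 states the results on conservativeness and gives examples. Section 4 treats computation. The remaining proofs are in the supplement.

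## 2 Framework and Basic Statistical Guarantees

We observe $n$ independent positive random variables with law $P$ and distribution function $F$. Let $X_{[k]}$ be the $k$-th largest. Fix $\alpha\in(0,1/2)$ and the fraction $\beta\in(0,1)$ of the distribution on which the shape belief is held. Define
$$y(s)=\log F^{-1}(1-\beta e^{-s}),\qquad s>\log\beta,$$
and set $y(s)=-\infty$ otherwise. The threshold is at $s=0$, and exceedance probability $p$ corresponds to $s=\log(\beta/p)$. A small additive error in $y$ is a small relative error in the quantile.

Our targets are the values $y(s)$ and the tail index $\xi=\limsup_{s\to\infty}y(s)/s$.

### 2.1 Shape Condition and Data Constraints

Call $\gamma=y'$ the local tail index. For $D=1,2,\dots,\infty$, let $\mathscr C^D$ be the set of distributions for which $\gamma$ is $D$ times continuously differentiable on $(0,\infty)$ and $(-1)^j\gamma^{(j)}\ge0$ there for all $0\le j\le D$. Nothing is required below the threshold. On these classes $\xi=\lim_{s\to\infty}\gamma(s)$, and $1-F$ is regularly varying with index $-1/\xi$ if $\xi>0$.

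By Bernstein's theorem, $P\in\mathscr C^\infty$ if and only if
$$\gamma(s)=\int_{[0,\infty)}e^{-ts}\,\mu(dt),\qquad s>0,$$
for a nonnegative measure $\mu$. We call $\mu$ the *spectrum* of $P$. It satisfies $\mu(\{0\})=\xi$, and it may be discrete, continuous or singular.

To calibrate the constraints, put
$$s_k=\log(n\beta/k),\qquad w(s)=\log(e+|s-s_\circ|),$$
where $s_\circ\in[0,\log n]$ is deterministic. The default is $s_\circ=0$, and we use other values only to identify exact orders. Let $Z_1,\dots,Z_n$ be independent standard exponentials shifted by $\log\beta$. Let $K$ be the larger of $1$ and the $(1-\alpha)$-quantile of
$$\max_{1\le k\le n}\sqrt k\,|Z_{[k]}-s_k|/w(s_k).\tag{1}$$
Set $r_k=Kw(s_k)/\sqrt k$. Round $s_k-r_k$ down and $s_k+r_k$ up to multiples of $h=n^{-1/2}$, and call the results $l_k$ and $u_k$.

For a target $\psi$, we solve
$$\sup_{\tilde P}\ \psi(\tilde P)\quad\text{subject to}\quad\tilde P\in\mathscr C^\infty,\quad \tilde y(l_k)\le\log X_{[k]}\le\tilde y(u_k),\ \ k=1,\dots,n.\tag{2}$$
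Here and below, a tilde marks quantities belonging to $\tilde P$. We write $\xi^*$ and $y^*(s)$ for the suprema of $\tilde\xi$ and $\tilde y(s)$, and $y_*(s)$ for the infimum of $\tilde y(s)$. Let $\mathcal A_n$ be the event that the true $y$ satisfies the inequalities in (2).

**Proposition 2.1.** *For every $n$ and every $P$, we have $\mathbb P(\mathcal A_n)\ge1-\alpha$. If $P\in\mathscr C^\infty$, then on $\mathcal A_n$ we have $\xi\le\xi^*$ and $y_*(s)\le y(s)\le y^*(s)$ for all $s>0$.*

*Proof.* Realize the data as $\log X_{[k]}=y(Z_{[k]})$. If (1) is at most $K$, then $l_k\le Z_{[k]}\le u_k$ for all $k$, so $\mathcal A_n$ occurs because $y$ is nondecreasing. On $\mathcal A_n$, a true distribution in $\mathscr C^\infty$ is feasible. ∎

### 2.2 Related Literature

Problem (2) follows the pattern of Bai, Lam and Zhang (2023), with a different shape class and without estimates of density derivatives. The class $\mathscr C^1$ expresses that $\log X$ has an increasing failure rate in the tail. Conservative tolerance limits under such conditions go back to Hanson and Koopmans (1964) and Barlow and Proschan (1966). Optimizing over a shape class within a distribution-free band is the method of Hengartner and Stark (1995). Our benchmark at an individual distribution is modeled on Cai, Low and Xia (2013).

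In EVT, Hall and Welsh (1984) established the rate $n^{-\rho/(1+2\rho)}$ for the tail index under a second-order condition with exponent $\rho$; see also Drees (2001). The uniformly valid intervals of Carpentier and Kim (2014) and Sasaki and Wang (2024) use a bound on the second-order term. Gösgens, van Parys and Zwart (2026) construct conservative estimators with pointwise asymptotic guarantees.

The closest statistical result is due to Zhou (2026). It gives asymptotically honest intervals for the index when the bias consists of finitely many powers and a remainder of known order, the powers being multiples of one exponent in a known range. It also uses the Müntz distance formula for a lower bound in a local experiment. Our coverage holds in finite samples and over arbitrary spectra, and our optimality results hold at individual distributions and include quantiles. The single factor $(1+1/\rho)^4$ is the familiar variance inflation from fitting one bias term with unknown exponent (Feuerverger and Hall, 1999).

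On the analytic side, Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions, including a local problem that they solve for one exponential. Nonnegative dual functions with double zeros on the support of a measure are classical in moment problems (Karlin and Studden, 1966) and in super-resolution (de Castro and Gamboa, 2012). We build ours from the Blaschke products of Müntz theory (Borwein and Erdélyi, 1995).

## 3 Conservativeness

We first define the least conservativeness that a valid bound can have. We then show that (2) nearly attains it, and evaluate it for heavy tails. Table 3.1 shows the outcome for the tail index of a generalized Pareto distribution (GPD) with shape $\rho>0$, whose exponents are $\rho_j=j\rho$.

**Table 3.1: Least possible excess of a valid upper bound on the tail index**

| Shape belief | Order of the excess |
|---|---|
| Density monotone to any order | $\infty$ |
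| Local index monotone to a finite order | $n^{-\rho/(1+2\rho)}$ |
| Local index completely monotone | $n^{-1/2}(\log n)^{2/\rho}$ |

### 3.1 A Benchmark

A statistic $U$ of $n$ observations is *valid* for $\psi$ over $\mathscr C^D$ if $\mathbb P_Q(U\ge\psi(Q))\ge1-\alpha$ for every $Q\in\mathscr C^D$. At the true distribution $P$, define
$$\mathcal E_n^D(\psi)=\inf\big\{x:\ \mathbb P_P(U\le\psi(P)+x)\ge1-\alpha\text{ for some valid }U\big\},$$
and write $\mathcal E_n=\mathcal E_n^\infty$. The statistic may be designed with knowledge of $P$. The benchmark for lower bounds on $y(s)$ is $\mathcal E_n(-y(s))$.

We assume that the true shape begins slightly below the threshold.

**Assumption 3.1.** For some $b\in(0,1]$ with $3b<\log(1/\beta)$, the function $\gamma$ is completely monotone and not identically zero on $(-3b,\infty)$.

From now on $L=\log n$. The positive constants $c,C$, and the meaning of "large $n$", depend only on $P,\alpha,\beta$, and on $D$ where it appears.

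### 3.2 Optimality at Each Distribution

**Theorem 3.1.** *Let Assumption 3.1 hold and let $n$ be large. On $\mathcal A_n$, for all $1\le n'\le n$ and all $s\ge2$,*
$$\begin{aligned}\xi^*-\xi&\le\max\{1,L\sqrt{n'/n}\}\ \mathcal E_{n'}(\xi),\\ y^*(s)-y(s)&\le\max\{1,L^4\sqrt{n'/n}\}\ \mathcal E_{n'}(y(s)),\\ y(s)-y_*(s)&\le\max\{1,L^4\sqrt{n'/n}\}\ \mathcal E_{n'}(-y(s)).\end{aligned}$$

With $n'=n$, the DRO bounds are within polylogarithmic factors of the benchmarks. With $n'\le n/L^2$ for the index and $n'\le n/L^8$ for quantiles, the factor is one. There is no further condition on the spectrum, the tail may be heavy, light or bounded, and $s$ may be arbitrarily large. We do not claim that the powers of $L$ are optimal.

A standard analytic continuation estimate shows that the bounds are always informative beyond the data.

**Proposition 3.1.** *Under Assumption 3.1, for large $n$ and on $\mathcal A_n$, we have $y^*(s)-y_*(s)\le Cs\,e^{-L^2/(20s)}$ for all $s\ge L/2$.*

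Thus at exceedance probability $n^{-A}$, for any fixed $A\ge1$, the relative width of the quantile interval is polynomially small. For discrete spectra much more is true.

### 3.3 The Unavoidable Conservativeness

Suppose now that
$$\mu=\xi\delta_0+\sum_jm_j\delta_{\rho_j},\qquad m_j>0,\quad0<\rho_1<\rho_2<\cdots,\quad\sum_j\rho_j^{-2}<\infty.\tag{3}$$
The sum may be finite or empty, and the exponents need not be related to each other. Define
$$R_n=\prod_{\rho_j\le L}\Big(1+\frac1{\rho_j}\Big)^2,\qquad v=v_n(s)=\max\{1,\,s-2\log R_n\}.$$
By dominated convergence, $\sum_{\rho_j\le L}1/\rho_j=o(L)$. Hence $R_n=n^{o(1)}$.

**Theorem 3.2.** *Let Assumption 3.1 and (3) hold, and put $\varepsilon_n=w(2\log R_n)R_n/\sqrt n$. For large $n$, on $\mathcal A_n$ and for all $s>0$,*
$$\xi^*-\xi\le C\varepsilon_n,\qquad y^*(s)-y(s)\le Cv\varepsilon_n,\qquad y(s)-y_*(s)\le Cv^2\varepsilon_n.$$

For the converse, the atoms must be separated and not too light.

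**Assumption 3.2.** The spectrum has the form (3) with $\xi>0$. For some $\delta\in(0,1]$ and all $j$, we have $\rho_j-\rho_{j-1}\ge\delta$ and $m_j\ge\delta e^{-\rho_j/\delta}$, where $\rho_0=0$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for large $n$ and uniformly in the stated ranges,*
$$\begin{aligned}\mathcal E_n(\xi)&\asymp R_n/\sqrt n,\\ \mathcal E_n(y(s))&\asymp vR_n/\sqrt n&&\text{for }v\ge C,\\ \mathcal E_n(-y(s))&\asymp v^2R_n/\sqrt n&&\text{for }C\le v\le c\sqrt n/R_n.\end{aligned}$$

Under these assumptions $R_n\le L^C$. The default procedure is therefore within a factor $O(\log\log\log n)$ of all three benchmarks, and within a constant factor if $R_n$ is bounded.

The first two orders are those of the Hill (1975) and Weissman (1978) estimators computed from $n/R_n^2$ exactly Pareto exceedances. Lower quantile bounds cost an extra factor $v$, because an atom at zero is hard to distinguish from an atom close to zero. In particular, the upper quantile bound is consistent in relative terms as long as $\log(1/p)=o(1/\varepsilon_n)$, and $1/\varepsilon_n=n^{1/2-o(1)}$.

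*Remark.* If $\xi>0$, Theorem 3.2 also bounds tail probabilities. Let $x=e^{y(s)}$ with $s\ge2$. Since $\gamma\ge\xi$, every feasible curve satisfies $\tilde y(s-Cv\varepsilon_n/\xi)\le y(s)$. So the worst-case probability of exceeding $x$ is at most $\exp(Cv\varepsilon_n/\xi)$ times the true one.

The next theorem needs no regularity of the spectrum.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\xi>0$. If*
$$\sum_{t\in\operatorname{supp}\mu,\ t>0}\frac1t<\infty,\tag{4}$$
*then the default procedure has $\xi^*-\xi\le C/\sqrt n$ on $\mathcal A_n$ for large $n$. If (4) fails, then $\sqrt n\,\mathcal E_n(\xi)\to\infty$.*

Both changes to the shape condition are needed.

**Proposition 3.2.**

*(i) Replace $\mathscr C^D$ by the distributions whose density is monotone of a given order, possibly infinite, above a given threshold. At every member of this class, the benchmark is infinite for $\xi$ and for every quantile with exceedance probability $p<(1-2\alpha)/n$.*

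*(ii) Let Assumption 3.1 and (3) hold, with $\xi>0$ and at least one positive atom. For every finite $D\ge1$, we have $\mathcal E_n^D(\xi)\asymp n^{-\rho_1/(1+2\rho_1)}$.*

### 3.4 Examples

We write the formulas with $\beta=1$. Passing to any $\beta<1$ multiplies $\mu(dt)$ by $\beta^t$ and makes Assumption 3.1 hold.

**Example 3.1 (Discrete spectra).** The Pareto distribution has $\mu=\xi\delta_0$. The Burr quantile $(e^{\rho s}-1)^{\xi/\rho}$ gives $\gamma(s)=\xi\sum_{j\ge0}e^{-j\rho s}$. This includes the log-logistic distribution and every GPD with positive shape. The Fréchet distribution has
$$\gamma(s)=\xi\int_0^1(1-e^{-s})^{-x}dx,$$
so the binomial series gives $\rho_j=j$ and $m_j\ge\xi/(2j)$. All these distributions satisfy Assumption 3.2. The GPD with shape $-\rho<0$ has $\gamma(s)=\rho\sum_{j\ge1}e^{-j\rho s}$ and is covered by Theorem 3.2.

The exponents $j\rho$, $j\log(j+1)$ and $j^2$ give, respectively, $R_n\asymp L^{2/\rho}$, $R_n\asymp(\log L)^2$ and $R_n\asymp1$.

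**Example 3.2 (Light tails).** The Weibull distribution has $\gamma(s)$ proportional to $1/s$. For further examples, suppose $u'=M(u)$ with $M$ completely monotone. Then $f(u(s))$ is completely monotone whenever $f$ is. This follows by induction, since its negative derivative is $(-f'M)(u(s))$ and $-f'M$ is completely monotone.

Any quantile curve $u(s)$ with a positive density satisfies $u'=M(u)$, where $M$ is the Mills ratio. For the normal and half-normal laws, $M(x)=\int_0^\infty e^{-xt-t^2/2}dt$. Taking $f=M$ shows that the log-normal distribution has completely monotone $\gamma$. Taking $f(x)=M(x)/x$ does so for the half-normal distribution, and hence for the Gamma distribution with shape $1/2$. Theorem 3.1 therefore covers all three test distributions of Bai, Lam and Zhang (2023).

The signs required by complete monotonicity may look special. For a large family of tails they become automatic after thresholding.

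**Proposition 3.3.** *Suppose $1-F(x)=x^{-1/\xi}\Psi(1/x)$ for large $x$, where $\xi>0$, $\Psi$ is analytic at $0$ and $\Psi(0)>0$. For every sufficiently large $a$, the law of $X-a$ given $X>a$ has spectrum (3) with $\rho_j=j\xi$ and $\xi/2\le m_j\le3\xi/2$.*

This covers the Student, $F$ and inverse Gamma families with any location and scale. Our results then apply to the excesses, conditionally on their number. The threshold $a$ does not have to grow with $n$.

## 4 Reformulation and Tractability

Problem (2) is linear in the curve $\tilde y$, and the increments of this curve along a grid form a moment sequence. Suppose some $u_k\le0$, which holds for large $n$. Set $y_0=\max\{\log X_{[k]}:u_k\le0\}$. Let $s>0$ be a multiple of $h$, and choose $N\ge1$ with $(2N+1)h\ge\max\{s,u_1,\dots,u_n\}$.

**Theorem 4.1.** *Take variables $\xi'\ge0$ and $y_1,\dots,y_{2N+1}$, and write $d_j=y_{j+1}-y_j-h\xi'$. Impose*
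$$\begin{gathered}y_{l_k/h}\le\log X_{[k]}\ \text{ if }l_k>0,\qquad y_{u_k/h}\ge\log X_{[k]}\ \text{ if }u_k>0,\\ (d_{i+j})_{i,j=0}^N\succeq0,\qquad(d_{i+j+1}-d_{i+j+2})_{i,j=0}^{N-1}\succeq0.\end{gathered}$$
*Then $\xi^*=\sup\xi'$, $y^*(s)=\sup y_{s/h}$ and $y_*(s)=\inf y_{s/h}$.*

One can take $N=O(\sqrt n(s+L))$. A level off the grid can be rounded outward without loss of validity. Hankel matrices are ill-conditioned, so an implementation may need another basis or extended precision.

# Supplementary Material

We write
$$\Delta=\tilde y-y,\qquad\sigma=\tilde\mu-\mu,\qquad\|f\|^2=\int_0^\infty f(s)^2e^{-s}ds.$$
Constants never depend on $\tilde P$, $s$, $s_\circ$ or the data.

Completely monotone functions are log-convex. Assumption 3.1 therefore gives a constant $\lambda$ with
$$\gamma>0,\qquad-\lambda\gamma\le\gamma'\le0\qquad\text{on }[-2b,\infty).\tag{5}$$

## A Calibration

The noise level at $s$ is $\eta(s)=w(s)e^{s/2}/\sqrt n$. Since $|w'|/w\le1/e$, we have
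$$e^{r/8}\le\eta(s+r)/\eta(s)\le e^{7r/8},\qquad r\ge0.\tag{6}$$

**Lemma A.1.** *The constant $K$ is bounded by a number depending only on $\alpha$.*

*Proof.* By Rényi's representation, $|Z_{[k]}-s_k-V_k|\le1/k$, where $V_k=\sum_{j=k}^n(E_j-1)/j$ and the $E_j$ are independent standard exponentials. We have $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, and $\sum_{j\ge k}j^{-2}\le2/k$. Hence $\mathbb E\exp(\pm\sqrt kV_k/2)\le e^{1/2}$, and Doob's inequality gives
$$\mathbb P\Big(\max_{k\ge k_0}|V_k|\ge x/\sqrt{k_0}\Big)\le2e^{(1-x)/2}.$$
Group the indices according to $i=\lfloor s_k-s_\circ\rfloor$. In a group with smallest index $k_0$, we have $k\le ek_0$ and $w(s_k)\ge\frac12\log(e+|i|)$. So (1) exceeds $1+x$ with probability at most $4\sum_{i\in\mathbb Z}(e+|i|)^{-x/7}$. This tends to zero as $x\to\infty$. ∎

**Lemma A.2.** *Let Assumption 3.1 hold and let $n$ be large. There is a deterministic $S\ge L-2\log\log L-C$ with the following property. On $\mathcal A_n$, every $\tilde P\in\mathscr C^1$ satisfying the inequalities in (2) has $\tilde\gamma(1)\le C$ and*
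$$|\Delta(s)|\le C\gamma(\min\{s,S\})\,\eta(s),\qquad s>0.$$

*Proof.* Note that $r_k=K\beta^{-1/2}\eta(s_k)\ge h$. Put $d(s)=eK\beta^{-1/2}\eta(s)$, and define $S$ by $6d(S)=b$. By Lemma A.1, $\eta(S)\asymp1$. Since $w\le\log(e+L)$ on $[0,L]$, the lower bound on $S$ follows.

Fix $0<s\le S$ and write $d=d(s)$. If $s_k\le s+1$, then $r_k\le d<1\le r_1$. Hence $k\ge2$, and
$$s_{k-1}-s_k\le2/k\le2d,\qquad[l_k,u_k]\subset[s_k-2d,s_k+2d].$$
Also $s_n=\log\beta<s-6d$. So some $s_k$ lies in $[s+2d,s+4d]$, and for this $k$,
$$\tilde y(s)\le\tilde y(l_k)\le\log X_{[k]}\le y(u_k)\le y(s+6d).$$
In the same way, $\tilde y(s)\ge y(s-6d)$. By (5), this proves the bound on $\Delta$ for $s\le S$.

For $1\le s\le S$, concavity now gives
$$\tilde\gamma(s)\le2\big(\tilde y(s)-\tilde y(s-1/2)\big)\le C\gamma(s).$$
For $s>S$, it follows that $|\Delta(s)|\le C\gamma(S)(1+s-S)$. By (6), this is at most $C\gamma(S)\eta(s)$. ∎

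## B Proofs of Results

Two auxiliary lemmas are stated and proved in Section B.9. Lemma B.1 turns a small perturbation of $y$ into a lower bound on the benchmark. Lemma B.2 collects estimates for Blaschke products.

### B.1 Proof of Theorem 3.1

Fix a feasible $\tilde P$. We smooth $\Delta$ in a way that preserves the shape condition and almost preserves the targets. The smoothed perturbation turns out to be undetectable.

For an integer $N\ge2$, define $M$ and its kernel $\kappa$ by
$$M(t)=1-\Big(\frac t{t+N}\Big)^N=\int_0^\infty e^{-tr}\kappa(r)\,dr.$$
Then $0\le M\le1$ on $[0,\infty)$, $\int\kappa=M(0)=1$ and $\kappa(0)=N^2$. The Laplace transform of $\kappa'$ is $tM(t)-N^2$.

On $\operatorname{Re}t=-1$, the number $x=t/(t+N)$ has modulus at most one. Therefore $|1-x^N|\le N|1-x|$ and $|1-x^N-N(1-x)|\le N^2|1-x|^2/2$. These give
$$|M(t)|\le\min\{2,N^2/|t|\},\qquad|tM(t)-N^2|\le\min\{2N^2,N^4/|t|\}.$$
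By Plancherel's theorem, $\int_0^\infty(\kappa^2+\kappa'^2)e^{2r}dr\le CN^6$.

Set $G(s)=\int_0^\infty\kappa(r)\Delta(s+r)\,dr$. For $s>0$,
$$G'(s)=\int M(t)e^{-ts}\sigma(dt)=-N^2\Delta(s)-\int_0^\infty\kappa'(r)\Delta(s+r)\,dr.$$
The limit $\Delta(0+)$ is finite, so $G\in C^1[0,\infty)$. For $0\le\theta\le1$, the curve $y+\theta G$ has spectrum
$$(1-\theta M)\mu+\theta M\tilde\mu\ge0$$
and tail index $\xi+\theta(\tilde\xi-\xi)$.

Lemma A.2, (6) and the Cauchy–Schwarz inequality give
$$|G(s)|+|G'(s)|\le CN^3\gamma(\min\{s,S\})\eta(s).$$
Let $c_0$ be the constant of Lemma B.1. By (5) and the lower bound on $S$,
$$\frac{|G(s)|+|G'(s)|}{\gamma(s)}\le CN^3(\log L)^{1+2\lambda}\frac{e^{s/2}}{\sqrt n},\qquad0\le s\le\log(n/c_0).\tag{7}$$
Thus $\theta G$ meets the conditions of Lemma B.1(a), with sample size $n'$, as soon as
$$\theta\sqrt{n'/n}\;N^3(\log L)^{1+2\lambda}\sqrt L\le c.\tag{8}$$

For the index, take $N=2$ and $1/\theta=\max\{1,L\sqrt{n'/n}\}$. Then (8) holds for large $n$, so $\theta(\tilde\xi-\xi)\le\mathcal E_{n'}(\xi)$.

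For quantiles, take $N=\lceil2(\lambda+1)L\rceil$ and $1/\theta=\max\{1,L^4\sqrt{n'/n}\}$. Again (8) holds. Considering $t\le N$ and $t>N$ separately shows that $e^{-t}(1-M(t))/t\le2^{-N}$. Hence, for $s\ge2$,
$$|G(s)-\Delta(s)|=\Big|\int e^{-ts}\frac{1-M(t)}t\,\sigma(dt)\Big|\le2^{-N}\big(\gamma(1)+\tilde\gamma(1)\big)\le n^{-\lambda-1}.$$
By (5), $\gamma(s)\ge cn^{-\lambda}$ on the range of (7). So (7) also holds for $G\pm n^{-\lambda-1}$, and adding a constant does not change the spectrum. Applying Lemma B.1(a) to $\theta(G\pm n^{-\lambda-1})$ yields
$$\pm\theta\Delta(s)\le\mathcal E_{n'}(\pm y(s)).$$
Taking suprema over $\tilde P$ completes the proof. ∎

### B.2 Proof of Proposition 3.1

The function $\Delta$ is analytic on $\operatorname{Re}z>0$, and $|\Delta'(z)|\le\gamma(1)+\tilde\gamma(1)\le C$ on $\operatorname{Re}z\ge1$. By Lemma A.2, $|\Delta(z)/z|$ is at most $C$ on the latter half-plane and at most $Cn^{-1/5}$ on the segment $[1,L/2]$.

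In the half-plane slit along this segment, the harmonic measure of the slit at $s\ge L/2$ is
$$\frac2\pi\arcsin\frac{L/2-1}{s-1}\ge\frac L{4s}.$$
This follows from the conformal map $z\mapsto\sqrt{(z-1)^2-(L/2-1)^2}$, and it is the exponent of Brown and Grabovsky (2024). The two-constants theorem gives $|\Delta(s)|\le Cs\,n^{-L/(20s)}$. ∎

### B.3 Proof of Theorem 3.2

Take $B$ and $\tau$ from Lemma B.2 with $T=L$, so that $R=R_n$. Put
$$\Pi(t)=B(t)e^{-t}(1+t)^{-4},\qquad\bar\tau=\tau+5.$$
Then $\Pi(0)=1$, $\Pi\ge0$ on $[0,\infty)$, and $\Pi$ has a double zero at each $\rho_j\le L$. Consequently
$$\int_{t>0}(1+t)\Pi\,d\mu\le R_ne^{-L}\gamma(0)\le C\varepsilon_n.\tag{9}$$
Fix a feasible $\tilde P$, and let $\ell$ be the line $\operatorname{Re}t=-1/2$.

*Step 1: integrals controlled by the data.* Let $Q$ be a real rational function with $|Q|+|Q'|\le C|t|^2$ on $\ell$, such that $H=\Pi Q$ has no poles in $\operatorname{Re}t>-1$. Then $e^tH(t)$ is a rational function vanishing at infinity. So $H(t)=\int_1^\infty e^{-tr}k_H(r)\,dr$, where $|k_H(r)|$ is at most a polynomial times $e^{-r}$.

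By Lemma B.2, on $\ell$ we have $|H|\le CR_n|t|^{-2}$ and $|H'+\bar\tau H|\le CR_n|t|^{-1}$. Plancherel's theorem gives
$$\int k_H(r)^2e^r\big(1+(r-\bar\tau)^2\big)dr\le CR_n^2.$$
Also $w(r)\le w(\bar\tau)+\log(1+|r-\bar\tau|)$. Lemma A.2 and the Cauchy–Schwarz inequality now give
$$\Big|\int k_H(r)\Delta(r)\,dr\Big|\le Cw(\bar\tau)R_n/\sqrt n\le C\varepsilon_n.$$
Integrate the identity $\Delta(s)-\Delta(r)=\int t^{-1}(e^{-tr}-e^{-ts})\,\sigma(dt)$ against $k_H(r)$. For $r,s\ge1$, its absolute integral is at most $C|r-s|$, so Fubini's theorem applies. We obtain
$$H(0)\Delta(s)=\int\frac{H(t)-H(0)e^{-ts}}t\,\sigma(dt)+O(\varepsilon_n),\qquad s\ge1.\tag{10}$$

*Step 2: the index.* The choices $Q=t$ and $Q=t^2$ in (10), together with (9), give
$$\Big|\int\Pi\,d\sigma\Big|\le C\varepsilon_n,\qquad\int t\,\Pi\,d\tilde\mu\le C\varepsilon_n.\tag{11}$$
Since $\Pi$ and $\tilde\mu$ are nonnegative, $\tilde\xi\le\int\Pi\,d\tilde\mu\le\xi+C\varepsilon_n$.

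*Step 3: interpolation.* For $s\le\bar\tau+1$, Lemma A.2 already gives $|\Delta(s)|\le C\eta(\bar\tau+1)\le C\varepsilon_n$. So assume $u=s-\bar\tau\ge1$, and note that $u\le Cv$.

Let $W(t)=e^{-st}/(t\Pi(t))$, and let $\phi$ be the sum of the principal parts of $W$ at the points $\rho_j\le L$. Use $r_0$, $\Omega_r$ and $\Gamma_r$ from Lemma B.2, with $r\in\{r_0,3r_0\}$. The function $W$ decays exponentially in $\Omega_r$, and $\int_{\Gamma_r}|W|\,|d\zeta|\le C$ by part (iii) of that lemma. The residue theorem gives
$$\frac1{2\pi i}\int_{\Gamma_r}\frac{W(\zeta)}{\zeta-t}\,d\zeta=\begin{cases}W(t)-\phi(t),&t\in\Omega_r,\\-\phi(t),&t\notin\overline{\Omega}_r.\end{cases}$$
With $r=r_0$, this shows that $|W-\phi|\le C$ on $[2r_0,\infty)$. With $r=3r_0$, it shows that $|\phi|+|\phi'|\le C$ on $[0,2r_0]$ and on $\ell$.

The zeros of $\Pi$ cancel the poles of $\phi$. Hence $Q=t\phi$ is allowed in (10), and $\int\Pi\phi\,d\sigma=O(\varepsilon_n)$. Combining this with the case $Q=1$ gives
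$$\Delta(s)=\int\Pi A\,d\sigma+O(\varepsilon_n),\qquad A(t)=\frac1t-W(t)+\phi(t).$$

*Step 4: quantiles.* On $[0,2r_0]$, Lemma B.2(iii) gives
$$A(t)=\frac{1-e^{-ut}}t+\phi(0)+O(t),$$
and the first term lies between $u-u^2t/2$ and $u$. On $[2r_0,\infty)$, we have $|A|\le C$. Therefore, for all $t\ge0$,
$$|A(t)|\le Cu,\qquad-Cu^2t\le A(t)-A(0)\le Ct.$$
Now write
$$\int\Pi A\,d\sigma=A(0)\int\Pi\,d\sigma+\int\Pi\,(A-A(0))\,d\tilde\mu-\int\Pi\,(A-A(0))\,d\mu.$$
The first and last terms are $O(u\varepsilon_n)$, by (11) and (9). By (11), the middle term lies between $-Cu^2\varepsilon_n$ and $C\varepsilon_n$. Hence $-Cv^2\varepsilon_n\le\Delta(s)\le Cv\varepsilon_n$. ∎

### B.4 Proof of Theorem 3.3

The upper bounds follow from Proposition 2.1 and Theorem 3.2 with $s_\circ=2\log R_n$.

For the lower bounds, use Lemma B.2 with $T=\vartheta L$, where $\vartheta\in(0,1)$ is a small constant chosen below. Let $\rho_1,\dots,\rho_J$ be the exponents up to $T$. Separation gives $\sum_{T<\rho_j\le L}1/\rho_j\le1/(\delta\vartheta)$. Thus $R\asymp R_n$ and $\tau=2\log R_n+O(1)$.

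*Step 1: small perturbations.* For $i=1,2,3$, let $f_i(s)$ be the sum of all residues of $t\mapsto e^{-st}/(t^iB(t))$. Partial fractions give
$$\int_0^\infty e^{ts}f_i(s)\,ds=-\frac1{t^iB(t)},\qquad\operatorname{Re}t<0.$$
Since $|B|=R$ on $\operatorname{Re}t=-1/2$, Plancherel's theorem gives $\|f_i\|\le C/R$.

By Lemma B.2(iii), the residues at zero are $1$, $\tau-s$ and $(s-\tau)^2/2+O(1)$, respectively. For $i=2,3$ and $s\ge\tau$, the other residues sum to an integral over $\Gamma_{r_0}$, which is $O(1)$. For $i=1,2$ we have $f_{i+1}'=-f_i$. Moreover $f_{i+1}(0)=0$, because $1/(t^{i+1}B(t))$ decays at least quadratically. So, for $s\ge\tau$,
$$\int_0^sf_1=s-\tau+O(1),\qquad\int_0^sf_2=-\tfrac12(s-\tau)^2+O(1).\tag{12}$$

*Step 2: coefficient bounds.* Fix $i\in\{1,2\}$. The residue at $\rho_j$ has the form $(a_j+a_j's)e^{-\rho_js}$ with real coefficients. On the circle $|t-\rho_j|=\delta/2$, for $l\le J$,
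$$|\rho_l+1+t|\le2T+2,\qquad|\rho_l-t|\ge\tfrac\delta2\max\{1,|l-j|\}.$$
With $x=4(T+1)/\delta$, it follows that
$$\frac1{|B(t)|}\le\Big(\frac{x^J}{(j-1)!\,(J-j)!}\Big)^2\le x^2e^{4x}.$$
Since $J\le T/\delta$, Cauchy's estimates give $\sum_j(|a_j|+|a_j'|)\le e^{C_1T}$ for $T\ge1$, where $C_1$ depends only on $\delta$. Choose $\vartheta$ so that $e^{C_1T}$ and $e^{T/\delta}$ are both at most $n^{1/20}$.

*Step 3: nonnegative spectra.* Put $\rho_j'=\rho_j-n^{-1/5}\operatorname{sgn}a_j'$ and
$$\nu_i=\sum_{j\le J}\Big(a_j\delta_{\rho_j}+n^{1/5}|a_j'|\,(\delta_{\rho_j'}-\delta_{\rho_j})\Big).$$
By Taylor's theorem, the Laplace transform of $\nu_i$ differs from $\sum_j(a_j+a_j's)e^{-\rho_js}$ by at most $n^{-3/20}s^2e^{-\delta s/2}$. This error is $o(1/R)$ both in $L^1(0,\infty)$ and in $\|\cdot\|$.

The total variation of $\nu_i$ is at most $3n^{1/4}$. Its negative part sits on $\rho_1,\dots,\rho_J$, where $m_j\ge\delta n^{-1/20}$. Let $\epsilon=c_2R/\sqrt n$, with $c_2>0$ small. For large $n$, both
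$$\mu_1=\mu+\epsilon(\delta_0+\nu_1),\qquad\mu_2=\mu+\epsilon(\tau\delta_0+\nu_2)+\tfrac\xi4(\delta_{4\epsilon/\xi}-\delta_0)$$
are therefore nonnegative.

Define $g_i$ by $g_i(0)=0$ and $g_i'(s)=\int e^{-ts}(\mu_i-\mu)(dt)$. Up to $\epsilon$ times the Taylor error above,
$$g_1'=\epsilon f_1,\qquad g_2'=\epsilon f_2+O(\epsilon^2s^2).$$
Hence $\|g_i'\|\le Cc_2/\sqrt n$. Directly from the definitions, $\sup_{s\le2L}|g_i'|\le n^{-1/4+o(1)}$. So Lemma B.1(b) applies if $c_2$ is small.

The spectrum $\mu_1$ raises the index by $\epsilon$. By (12), $g_1(s)\ge cv\epsilon$ for $v\ge C$. Finally,
$$g_2(s)=-\tfrac\epsilon2(s-\tau)^2+O(\epsilon+\epsilon^2s^3).$$
Since $s^3\le C(v^3+\tau^3)$ and $\epsilon\tau^3\to0$, this is at most $-cv^2\epsilon$ for $C\le v\le c/\epsilon$. These are the three lower bounds. ∎

### B.5 Proof of Theorem 3.4

If (4) holds, then $\mu$ has the form (3) and $R_n$ is bounded. Theorem 3.2 gives the claim.

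Suppose (4) fails, and fix $A>0$. Choose distinct positive points $t_1,\dots,t_J$ of the support with $\prod_j(1+1/t_j)>2A$. The Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that
$$\min_{a_1,\dots,a_J}\Big\|1+\sum_ja_je^{-t_js}\Big\|=\prod_j\frac{t_j}{1+t_j}.$$
In a minimizer, replace each $e^{-t_js}$ by the $\mu$-average of $e^{-ts}$ over a small neighborhood of $t_j$. This gives a bounded function $\chi$, compactly supported in $(0,\infty)$, with
$$\Big\|1+\int e^{-ts}\chi(t)\,\mu(dt)\Big\|\le1/A.$$
Let $\epsilon=c_1A/\sqrt n$, with $c_1$ from Lemma B.1(b). For large $n$, the measure $\mu+\epsilon(\delta_0+\chi\mu)$ is nonnegative and that lemma applies. Hence $\liminf_n\sqrt n\,\mathcal E_n(\xi)\ge c_1A$. Since $A$ is arbitrary, the claim follows. ∎

### B.6 Proof of Proposition 3.2

(i) Take $p<\epsilon<(1-2\alpha)/n$. Every GPD $H$ with positive shape has a completely monotone density, so $(1-\epsilon)P+\epsilon H$ lies in the class. Its $n$-fold product is within total variation $n\epsilon<1-2\alpha$ of that of $P$. Its index and its quantile tend to infinity with the shape and scale of $H$. The testing argument at the end of the proof of Lemma B.1(a) gives the claim.

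(ii) Put $s^\dagger=L/(1+2\rho_1)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$g(0)=0,\qquad g'(s)=\theta e^{-\rho_1s^\dagger}\chi(s-s^\dagger).$$
We have $(-1)^j\gamma^{(j)}(s)\ge m_1\rho_1^je^{-\rho_1s}$. So $y+g$ satisfies the conditions of $\mathscr C^D$ if $\theta>0$ is a small constant. Also $\|g'\|\le\theta/\sqrt n$. Lemma B.1(b) gives $\mathcal E_n^D(\xi)\ge\theta e^{-\rho_1s^\dagger}$.

Conversely, solve (2) over $\mathscr C^D$ with $s_\circ=s^\dagger$. This gives a valid bound. On $\mathcal A_n$, concavity and Lemma A.2 give
$$\tilde\xi\le\tilde y(s^\dagger+1)-\tilde y(s^\dagger)\le\gamma(s^\dagger)+C\eta(s^\dagger)\le\xi+Ce^{-\rho_1s^\dagger}.$$
Finally, $e^{-\rho_1s^\dagger}=n^{-\rho_1/(1+2\rho_1)}$. ∎

### B.7 Proof of Proposition 3.3

The variable $z=(1-F(x))^\xi$ is an analytic function of $1/x$ with a simple zero at the origin. Inverting gives $x=Q(z)=\omega/z+\chi(z)$, where $\omega>0$ and $\chi$ is analytic on a neighborhood of some disc $|z|\le r$. Write $a=Q(z_a)$. The excess quantile at exceedance probability $e^{-s}$ is
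$$Q(z)-Q(z_a)=\frac\omega z\Big(1-\frac z{z_a}\Big)\Big(1-\frac{zz_a}\omega\,\frac{\chi(z)-\chi(z_a)}{z-z_a}\Big),\qquad z=z_ae^{-\xi s}.$$
For large $a$, we have $z_a\le r/2$, and the last factor is within $1/2$ of $1$ throughout the disc. Its logarithm is then $\sum_{j\ge1}d_jz^j$ with $|d_j|\le r^{-j}$. Differentiating the logarithm of the quantile gives
$$\gamma(s)=\xi+\xi\sum_{j\ge1}(1-jd_jz_a^j)e^{-j\xi s}.$$
The claim follows from $|jd_jz_a^j|\le j2^{-j}\le1/2$. ∎

### B.8 Proof of Theorem 4.1

The two matrix conditions hold if and only if $d_0,\dots,d_{2N}$ are the moments of a nonnegative measure on $[0,1]$ (Karlin and Studden, 1966, Chapter IV). They therefore say that
$$y_{j+1}-y_j=\int x^j\,\nu(dx),\qquad0\le j\le2N,$$
for some finite measure $\nu$ on $[0,1]$ with $\nu(\{1\})\ge h\xi'$.

Let $\tilde P$ be feasible. Monotonicity gives $\tilde y(0+)\ge y_0$. Push the measure $t^{-1}(1-e^{-ht})\tilde\mu(dt)$ forward by $x=e^{-ht}$, and add mass $\tilde y(0+)-y_0$ at $x=0$. This gives such a $\nu$, with $y_j=\tilde y(jh)$ for $j\ge1$ and $\xi'=\tilde\xi$.

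Conversely, given $\nu$, reverse this construction. It defines $\tilde y$ on $(0,\infty)$, with the required grid values and with $\tilde\xi\ge\xi'$. For $\log\beta<s\le0$, let $\tilde y(s)$ be the largest of $\log X_{[n]}$ and those $\log X_{[k]}$ for which $s_k<s$ and $u_k\le0$. This extension is nondecreasing, left-continuous and at most $y_0$. It satisfies the remaining inequalities in (2), because $l_k<s_k<u_k$. ∎

### B.9 Some Useful Lemmas

**Lemma B.1.** *Let Assumption 3.1 hold. Let $g\in C^1[0,\infty)$ be such that $y+g$ satisfies the conditions of $\mathscr C^D$ on $(0,\infty)$.*

*(a) There is $c_0\in(0,1/e)$, depending only on $P,\alpha,\beta$, with the following property for every $n\ge1$. Put $S'=\log(n/c_0)$, and suppose that*
$$|g|+|g'|\le c_0\gamma\ \text{ on }[0,S'],\qquad\int_0^{S'}\frac{g^2+g'^2}{\gamma^2}\,e^{-s}ds\le\frac{c_0^2}n.$$
*Then some $P_1\in\mathscr C^D$ has curve $y+g$ on $(0,\infty)$, and $\mathcal E_n^D(\psi)\ge\psi(P_1)-\psi(P)$ for every target $\psi$.*

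*(b) If $\xi>0$, there is $c_1>0$ such that, for large $n$, the conditions in (a) follow from*
$$g(0)=0,\qquad\sup_{s\le2L}|g'(s)|\le L^{-2},\qquad\|g'\|\le c_1/\sqrt n.$$

*Proof.* (a) Extend $g$ by $g(0)(1+s/b)$ on $[-b,0]$, and by zero below $-b$. Since $g(0)^2\le C\int_0^1(g^2+g'^2)$, both hypotheses hold on $[-b,S']$ with $Cc_0$ in place of $c_0$ on the right-hand sides. For small $c_0$, the curve $y+g$ is nondecreasing and defines $P_1$.

By (5), for small $c_0$, the equation $y(\Theta(s))=y(s)+g(s)$ defines $\Theta$ on $[-b,S']$, with
$$|\Theta(s)-s|\le e^\lambda|g(s)|/\gamma(s)\le b.$$
Since $\Theta'(s)=(\gamma(s)+g'(s))/\gamma(\Theta(s))$, we also have
$$|\log\Theta'|\le C(|g|+|g'|)/\gamma\le1.$$
Extend $\Theta$ by the identity below $-b$, and continuously with slope one above $S'$.

Let $Z$ have density $\beta e^{-s}$ on $(\log\beta,\infty)$. A change of variables and an integration by parts show that the Kullback–Leibler divergence of the law of $\Theta(Z)$ from that of $Z$ is
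$$\mathbb E\big[\Theta(Z)-Z-\log\Theta'(Z)\big]=\mathbb E\big[\Theta'(Z)-1-\log\Theta'(Z)\big]\le Cc_0^2/n.$$
Moreover $y(\Theta(Z))=(y+g)(Z)$ unless $Z>S'$, which has probability at most $c_0/n$. By Pinsker's inequality, the total variation distance between $P^{\otimes n}$ and $P_1^{\otimes n}$ is at most $Cc_0$. Choose $c_0$ to make this less than $1-2\alpha$.

If $U$ is valid, then $U\ge\psi(P_1)$ has probability at least $1-\alpha$ under $P_1$, and hence more than $\alpha$ under $P$. So $\mathbb P_P(U\le\psi(P)+x)\ge1-\alpha$ forces $x\ge\psi(P_1)-\psi(P)$.

(b) We have $\gamma\ge\xi$, and $|g|\le2/L$ on $[0,2L]$. Integration by parts gives $\int_0^{S'}g^2e^{-s}\le2\int_0^{S'}gg'e^{-s}$. The Cauchy–Schwarz inequality then gives $\int_0^{S'}g^2e^{-s}\le4\|g'\|^2$. So $c_1=c_0\xi/3$ suffices. ∎

**Lemma B.2.** *For exponents as in (3) and $T>0$, define*
$$B(t)=\prod_{\rho_j\le T}\Big(\frac{1-t/\rho_j}{1+t/(\rho_j+1)}\Big)^2,\quad R=\prod_{\rho_j\le T}\Big(1+\frac1{\rho_j}\Big)^2,\quad\tau=2\sum_{\rho_j\le T}\Big(\frac1{\rho_j}+\frac1{\rho_j+1}\Big).$$
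*Let $r_0=\min\{\rho_1,1\}/6$, or $r_0=1/6$ if there are no exponents. Let $\Gamma_r$ be the positively oriented boundary of $\Omega_r=\{t:|t|>r,\ |\arg t|<\pi/4\}$. The following hold with constants independent of $T$.*

*(i) $0\le B\le R$ on $[0,\infty)$, and $\tau=2\log R+O(1)$.*

*(ii) On $\operatorname{Re}t=-1/2$, we have $|B|=R$ and $|B'/B+\tau|\le C|t|$.*

*(iii) $e^{-\tau t}/B(t)=1+O(|t|^2)$ for $|t|\le3r_0$. Also $|e^{-\tau t}/B(t)|\le C$ on $\Gamma_r$ for $0<r\le3r_0$.*

*Part (iii) and the derivative bound in (ii) remain true with $B(t)e^{-t}(1+t)^{-4}$ and $\tau+5$ in place of $B$ and $\tau$.*

*Proof.* Write
$$B(t)=R\prod_{\rho_j\le T}\Big(\frac{\rho_j-t}{\rho_j+1+t}\Big)^2.$$
Each fraction has modulus at most one on $[0,\infty)$, and exactly one on $\operatorname{Re}t=-1/2$. The estimate for $\tau$ follows from $1/(\rho+1)\le\log(1+1/\rho)\le1/\rho$ and $\sum_j\rho_j^{-2}<\infty$.

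Next,
$$\frac{B'(t)}{B(t)}+\tau=2t\sum_{\rho_j\le T}\Big(\frac1{(\rho_j+1)(\rho_j+1+t)}-\frac1{\rho_j(\rho_j-t)}\Big).$$
This is $O(|t|)$ both on $\operatorname{Re}t=-1/2$ and on $|t|\le3r_0$. That proves (ii), and integrating from $0$ proves the first claim in (iii).

On the rays $t=x(1\pm i)$ with $x\ge0$, for any $\rho>0$,
$$|1-t/\rho|^2=1-\frac{2x}\rho+\frac{2x^2}{\rho^2}\ge e^{-2x/\rho},\qquad|1+t/\rho|^2=1+\frac{2x}\rho+\frac{2x^2}{\rho^2}\le e^{2x/\rho}.$$
Hence $|B(t)|\ge e^{-\tau x}$ on these rays. The arc of $\Gamma_r$ is covered by the first claim in (iii).

The extra factor $e^{-t}(1+t)^{-4}$ adds $4t/(1+t)$ to the displayed logarithmic derivative, and its modulus on the rays is at least $e^{-5x}$. This proves the last statement. ∎
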